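\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\rb}{\bar{\rho}}

\begin{document}
\title{Short Convergence Proofs for a Zeroth-order Proximal Stochastic Gradient Method on Weakly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $\mathcal{O}(n^2\epsilon^{-4})$ complexity theorem of Pougkakiotis and Kalogerias for a proximal stochastic gradient method based on Gaussian smoothing. We prove it in full, with smaller constants, by adding two first-order conditions and expanding one square. This shortens the underlying argument of Davis and Drusvyatskiy, while keeping its key estimate. We then give a second proof, which avoids that estimate and uses no first-order condition at the proximal point. Instead, it bounds the Moreau envelope at the new iterate by two trial points. The second proof loses a factor of at most four in the parameter range of the original theorem. In return, it covers all step-sizes, and it applies directly to the unsmoothed problem.
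\end{abstract}

\section{Introduction}
Consider the stochastic composite problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ \phi(x)\coloneqq f(x)+r(x),\qquad f(x)\coloneqq\E_\xi[F(x,\xi)],
\end{equation}
where $f$ is weakly convex, $r$ is proper, closed and convex, and only values of $F$ can be observed. Pougkakiotis and Kalogerias \cite{PK} apply proximal stochastic gradient steps to the Gaussian smoothing of $f$ (see \cite{NS}). Their main result, \cite[Theorem 3.3]{PK}, shows that $\mathcal{O}(n^2\epsilon^{-4})$ steps produce an $\epsilon$-stationary point of the Moreau envelope of the smoothed objective. Schemes based on double and on uniform smoothing are studied in \cite{KR} and \cite{NTM}, respectively, and inexact oracles are treated in \cite{PK2}.

The proof in \cite{PK} follows Davis and Drusvyatskiy \cite[Section 3.2]{DD}, whose argument is the simplest earlier one that we know to give the full statement. It represents the proximal point of the objective through the proximity operator of $r$, invokes non-expansiveness, derives a recursion for distances, and converts this into a recursion for the envelope. Zhang and He \cite{ZH} telescope the values of $r$ instead. They need no upper bound on the step-sizes, but they assume that these are non-increasing and that $r\geq0$, and their bound has an extra term in $r(x_0)$. For relatively smooth $f$, Fatkhullin and He \cite{FH} take a weighted sum of the objective and its envelope as the potential. More recently, Condat and Richt\'arik \cite{CR} use an envelope with a shrinking parameter to bound the objective gap of the last iterate.

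We start from the first-order condition that defines the new iterate. It contains a difference of two values of $r$, which need not be Lipschitz continuous, and we remove this difference in two ways.

The first way is to \emph{cancel} it against the first-order condition of the proximal point. This proves every assertion of \cite[Theorem 3.3]{PK}, with the noise term at least halved (Theorem \ref{thm:main}). The representation lemma, the appeal to non-expansiveness and the separate recursion for distances are no longer needed. The resulting descent coefficient is an average of two numbers, which explains both restrictions on the parameters. The gain here is one of economy, since the intermediate estimate \eqref{eq:dist} is that of \cite{DD}, reached directly.

The second way is to \emph{absorb} the difference into the envelope, using the fact that an envelope lies below its function (Theorem \ref{thm:general}). No derivative or subgradient is then taken at the proximal point, and both restrictions disappear. The same lines also give a rate for \eqref{P} itself, without the additional stationarity hypothesis of \cite[Theorem 3.5]{PK}. We have not seen this argument in the literature; its closest relatives are \cite[Section 4]{DD} and \cite{FH}. It recovers the rate of \cite{PK} only up to an absolute factor, and we do not have a proof that both avoids \eqref{eq:dist} and keeps the original constants.

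\paragraph{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The symbol $\E_t$ denotes expectation conditional on the samples drawn before iteration $t$.

\paragraph{Structure of the article}
Section \ref{sec:prelim} collects the assumptions and a few elementary facts. Section \ref{sec:method} states the method and gives the two proofs, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
The material in this section is standard. We prove what we need, except for the classical formula \eqref{eq:moreau} for the gradient of a Moreau envelope.

\subsection{Stochastic weakly convex functions}
A function $g$ is \emph{$\rho$-weakly convex} if $g+\frac{\rho}{2}\|\cdot\|^2$ is convex. If $g$ is also differentiable, then for all $x,y$,
\begin{align}
g(x)-g(y)-\langle\nabla g(x),x-y\rangle&\leq\tfrac{\rho}{2}\|x-y\|^2,\label{eq:tangent}\\
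\langle\nabla g(x)-\nabla g(y),x-y\rangle&\geq-\rho\|x-y\|^2.\label{eq:mono}
\end{align}
The first is the tangent inequality for $g+\frac{\rho}{2}\|\cdot\|^2$. The second follows by exchanging $x$ and $y$ in the first and adding.

\begin{assumption}\label{as:F}
For each $x$, the function $F(x,\cdot)$ is Borel and $F(x,\xi)$ is square integrable. The function $f$ is $\rho$-weakly convex, with $\rho>0$. For almost every $\xi$, the function $F(\cdot,\xi)$ is $C(\xi)$-Lipschitz continuous, where $\E[C(\xi)^2]\leq L^2$ and $0<L<\infty$.
\end{assumption}

\subsection{Gaussian smoothing}
Fix $\mu>0$, and let $U\sim\mathcal{N}(0_n,I_n)$ be independent of $\xi$. Following \cite{NS,PK}, define
\[
f_\mu(x)\coloneqq\E[f(x+\mu U)],\qquad G(x,U,\xi)\coloneqq\frac{F(x+\mu U,\xi)-F(x,\xi)}{\mu}\,U.
\]
The noise enters our bounds through the constant
\begin{equation}\label{eq:S}
S^2\coloneqq(n^2+4n+1)L^2\ \leq\ 2(n^2+2n)L^2.
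\end{equation}

\begin{lemma}\label{lem:smooth}
Under Assumption \ref{as:F}, both $f$ and $f_\mu$ are $L$-Lipschitz continuous and $\rho$-weakly convex, and $|f_\mu-f|\leq\mu L\sqrt{n}$. Moreover, $f_\mu$ is differentiable, and for every $x$,
\[
\E[G(x,U,\xi)]=\nabla f_\mu(x),\qquad\E\big[(L+\|G(x,U,\xi)\|)^2\big]\leq S^2.
\]
\end{lemma}
\begin{proof}
Since $\E[C(\xi)]\leq L$, the function $f$ is $L$-Lipschitz continuous. This property and weak convexity are preserved by translating and averaging, so they pass to $f_\mu$. Also, $|f_\mu-f|\leq\mu L\,\E\|U\|\leq\mu L\sqrt{n}$. The moment bound follows from $\|G\|\leq C(\xi)\|U\|^2$, $\E\|U\|^2=n$ and $\E\|U\|^4=n^2+2n$. Finally, $f$ grows at most linearly, so
\[
f_\mu(x)=(2\pi\mu^2)^{-n/2}\int f(v)\,e^{-\|v-x\|^2/(2\mu^2)}\,dv
\]
may be differentiated under the integral sign. This gives $\nabla f_\mu(x)=\mu^{-1}\E[f(x+\mu U)U]$, which equals $\E[G]$ by Fubini's theorem and $\E[U]=0$.
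\end{proof}

\subsection{Proximal points and the Moreau envelope}
For a proper closed function $\psi$ and $\lambda>0$, the Moreau envelope is
\[
\psi^{\lambda}(x)\coloneqq\inf_u\Big\{\psi(u)+\frac{1}{2\lambda}\|u-x\|^2\Big\}.
\]
If $\psi$ is $\rho$-weakly convex and $\lambda\rho<1$, then the infimum is attained at a unique point $\prox_{\lambda\psi}(x)$, and $\psi^\lambda$ is continuously differentiable, with
\begin{equation}\label{eq:moreau}
\nabla\psi^\lambda(x)=\lambda^{-1}\big(x-\prox_{\lambda\psi}(x)\big)
\end{equation}
(see \cite[Lemma 2.2]{DD}). The only optimality condition that we use is the following one.

\begin{proposition}\label{prop:foc}
Let $q$ be differentiable, let $r$ be proper and convex, and let $u$ minimize $q+r$. Then $r(u)-r(v)\leq\langle\nabla q(u),v-u\rangle$ for all $v\in\dom r$.
\end{proposition}
\begin{proof}
For $\tau\in(0,1)$, minimality and convexity give $\tau(r(u)-r(v))\leq q(u+\tau(v-u))-q(u)$. Divide by $\tau$ and let $\tau\downarrow0$.
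\end{proof}

\section{The zeroth-order proximal stochastic gradient method}\label{sec:method}
We now recall the method of \cite{PK}, which addresses the surrogate objective $\phi_\mu\coloneqq f_\mu+r$.

\begin{assumption}\label{as:all}
Assumption \ref{as:F} holds, $r$ is proper, closed and convex, and $\inf\phi_\mu>-\infty$ (equivalently, $\inf\phi>-\infty$). The pairs $(U_t,\xi_t)$ are independent copies of $(U,\xi)$.
\end{assumption}

The lower bound is implicit in \cite{PK}, whose estimates involve $\min\phi_\mu$. Our one-step estimates, Lemmas \ref{lem:cancel} and \ref{lem:absorb}, do not use it.

\renewcommand{\thealgorithm}{Z-ProxSG}
\begin{algorithm}[!ht]
\caption{(from \cite{PK})}
\begin{algorithmic}
\State \textbf{Input:} $x_0\in\dom r$, $\mu>0$, and step-sizes $\alpha_0,\ldots,\alpha_T>0$.
\For{$t=0,\ldots,T$}
\State $x_{t+1}=\prox_{\alpha_tr}\big(x_t-\alpha_tG(x_t,U_t,\xi_t)\big)$.
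\EndFor
\State \Return $x_{t^*}$, where $t^*$ is drawn independently, with $\mathbb{P}(t^*=t)=\alpha_t/\sum_{i=0}^T\alpha_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Fix $\rb>\rho$, and let $\kappa\coloneqq(\rb-\rho)/\rb$. Within a single iteration, we abbreviate $x=x_t$, $x^+=x_{t+1}$, $\alpha=\alpha_t$ and $G=G(x_t,U_t,\xi_t)$. Proposition \ref{prop:foc}, with $q=\frac{1}{2\alpha}\|\cdot-x+\alpha G\|^2$, gives
\begin{equation}\label{eq:step}
r(x^+)-r(y)\leq\big\langle\alpha^{-1}(x-x^+)-G,\ x^+-y\big\rangle\qquad\text{for all }y\in\dom r.
\end{equation}
In the first proof, we cancel the left-hand side of this inequality.

\begin{lemma}\label{lem:cancel}
Let Assumption \ref{as:all} hold, with $\rb\in(\rho,2\rho]$ and $\alpha\leq1/\rb$. Then $M\coloneqq\phi_\mu^{1/\rb}$ satisfies
\[
\E_t[M(x^+)]\leq M(x)-\alpha\kappa\|\nabla M(x)\|^2+\tfrac12\rb S^2\alpha^2.
\]
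\end{lemma}
\begin{proof}
Set
\[
y=\prox_{\phi_\mu/\rb}(x),\qquad w=\nabla M(x)=\rb(x-y),\qquad e=G-\nabla f_\mu(y),\qquad\theta=\alpha\rb.
\]
Proposition \ref{prop:foc}, with $q=f_\mu+\frac{\rb}{2}\|\cdot-x\|^2$, gives $r(y)-r(x^+)\leq\langle\nabla f_\mu(y)-w,x^+-y\rangle$. Adding \eqref{eq:step} and multiplying by $\theta$, we obtain $\rb\|x^+-y\|^2\leq\langle(1-\theta)w-\theta e,x^+-y\rangle$. Hence
\begin{equation}\label{eq:dist}
\rb\|x^+-y\|\leq\|(1-\theta)w-\theta e\|.
\end{equation}
The point $y$ attains the infimum defining $M(x)$ and is a trial point for $M(x^+)$. Therefore,
\begin{align*}
M(x^+)-M(x)&\leq\frac{\|(1-\theta)w-\theta e\|^2-\|w\|^2}{2\rb}\\
&=-\alpha\Big[(1-\theta)\langle w,w+e\rangle+\theta\,\frac{\|w\|^2}{2}\Big]+\frac{\rb\alpha^2}{2}\|e\|^2.
\end{align*}
As $\theta\leq1$, the bracket is a convex combination of $\langle w,w+e\rangle$ and $\frac12\|w\|^2$. Each has conditional mean at least $\kappa\|w\|^2$. For the second, this holds because $\kappa\leq\frac12$. For the first, Lemma \ref{lem:smooth} and \eqref{eq:mono} give
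\[
\E_t\langle w,e\rangle=\rb\,\langle x-y,\nabla f_\mu(x)-\nabla f_\mu(y)\rangle\geq-\frac{\rho}{\rb}\|w\|^2.
\]
Finally, $\|e\|\leq L+\|G\|$, so $\E_t\|e\|^2\leq S^2$.
\end{proof}

Summing over the iterations yields the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:all} hold, with $\rb\in(\rho,2\rho]$ and $\alpha_t\in(0,1/\rb]$ for all $t$. Then
\begin{equation}\label{eq:descent}
\E\big[\phi_\mu^{1/\rb}(x_{t+1})\big]\leq\E\big[\phi_\mu^{1/\rb}(x_t)\big]-\frac{\alpha_t(\rb-\rho)}{\rb}\,\E\big\|\nabla\phi_\mu^{1/\rb}(x_t)\big\|^2+\tfrac12\rb S^2\alpha_t^2,
\end{equation}
and
\begin{equation}\label{eq:output}
\E\big\|\nabla\phi_\mu^{1/\rb}(x_{t^*})\big\|^2\leq\frac{\rb}{\rb-\rho}\cdot\frac{\phi_\mu^{1/\rb}(x_0)-\inf\phi_\mu+\frac12\rb S^2\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.
\end{equation}
In particular, let $\rb=2\rho$, let $\Delta>0$ satisfy $\Delta\geq\phi_\mu^{1/\rb}(x_0)-\inf\phi_\mu$, and choose
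\begin{equation}\label{eq:alpha}
\alpha_t=\frac12\min\Bigg\{\frac1\rho,\ \sqrt{\frac{\Delta}{(n^2+2n)\rho L^2(T+1)}}\Bigg\}.
\end{equation}
Then
\begin{equation}\label{eq:rate}
\E\big\|\nabla\phi_\mu^{1/(2\rho)}(x_{t^*})\big\|^2\leq6B,\qquad B\coloneqq\max\Bigg\{\frac{\Delta\rho}{T+1},\ L\sqrt{\frac{\Delta\rho\,n(n+2)}{T+1}}\Bigg\}.
\end{equation}
\end{theorem}
\begin{proof}
The envelope is bounded below by $\inf\phi_\mu$. We may thus take expectations in Lemma \ref{lem:cancel}, which gives \eqref{eq:descent}, all terms being finite by induction on $t$. Summing over $t=0,\ldots,T$, using the same lower bound at $x_{T+1}$, and dividing by $\kappa\sum_t\alpha_t$ gives \eqref{eq:output}.

The step-size $\alpha$ in \eqref{eq:alpha} satisfies $\Delta/(\alpha(T+1))=2B$ and, by \eqref{eq:S}, $\rho S^2\alpha\leq B$. The right-hand side of \eqref{eq:output} is therefore at most $2(2B+B)$.
\end{proof}

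The statement in \cite[Theorem 3.3]{PK} has $2(n^2+2n)L^2$ in place of $\frac12S^2$, and $8$ in place of $6$. By \eqref{eq:S}, it follows from Theorem \ref{thm:main}.

\begin{remark}
We have made explicit two conventions of \cite{PK}, neither of which can be dropped. In both examples below, $n=1$ and $r(x)=x^2/2$.

First, the bound $\alpha_t\leq1/\rb$ is imposed in \cite[Lemma 3.2]{PK}, but it is not repeated in the theorem that relies on that lemma. For $F=0$, the envelope is $cx^2/2$, with $c=\rb/(1+\rb)$. If $\alpha_0>1/(2\kappa c)$ and $x_0$ is large, then at $t=0$ the right-hand side of \eqref{eq:descent} is negative, while the left-hand side is not.

Second, the constant $L_{f,0}$ of \cite{PK} must satisfy $L_{f,0}^2\geq\E[C(\xi)^2]$, which is how it is used in the proof of \cite[Lemma 2.1]{PK}. Take $F(x,\xi)=\xi x$, with $\xi$ a uniform random sign, and $x_0=0$. Then $f=0$ has arbitrarily small Lipschitz constants, but the first step increases the expected envelope by a fixed positive amount.
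\end{remark}

\subsection{Arbitrary step-sizes and the original problem}
The second proof is independent of Lemma \ref{lem:cancel}, and it treats the surrogate and the original objective together. Let
\[
(h,\eta)=(f_\mu,\,0)\qquad\text{or}\qquad(h,\eta)=(f,\,2\mu L\sqrt{n}),
\]
and put $\psi=h+r$. In either case $h$ is $L$-Lipschitz continuous. Moreover, Lemma \ref{lem:smooth} and \eqref{eq:tangent}, applied to $f_\mu$, give
\begin{equation}\label{eq:model}
h(x)-h(y)-\langle\E_t[G],x-y\rangle\leq\tfrac{\rho}{2}\|x-y\|^2+\eta\qquad\text{for all }y.
\end{equation}

\begin{lemma}\label{lem:absorb}
Let Assumption \ref{as:all} hold. For every $\rb>\rho$ and every $\alpha>0$, the envelope $M\coloneqq\psi^{1/\rb}$ satisfies
\[
\E_t[M(x^+)]\leq M(x)-\frac{\alpha}{1+\alpha\rb}\Big(\frac{\kappa}{2}\|\nabla M(x)\|^2-\tfrac12\rb S^2\alpha-\rb\eta\Big).
\]
\end{lemma}
\begin{proof}
Let $y=\prox_{\psi/\rb}(x)$ and $d=\|x^+-x\|$. The trial points $x^+$ and $y$ give
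\[
M(x^+)\leq\psi(x^+),\qquad M(x^+)\leq\psi(y)+\tfrac{\rb}{2}\|x^+-y\|^2.
\]
Combining these with weights $\alpha$ and $1/\rb$, we find that
\begin{align*}
\big(\alpha+\tfrac{1}{\rb}\big)\big(M(x^+)-\psi(y)\big)
&\leq\alpha\big(\psi(x^+)-\psi(y)\big)+\tfrac12\|x^+-y\|^2\\
&\leq\tfrac12\|x-y\|^2+\alpha\big(h(x^+)-h(y)-\langle G,x^+-y\rangle\big)-\tfrac12d^2\\
&\leq\tfrac12\|x-y\|^2+\alpha\big(h(x)-h(y)-\langle G,x-y\rangle\big)+\tfrac12\alpha^2(L+\|G\|)^2.
\end{align*}
The second inequality is \eqref{eq:step}, together with $2\langle x-x^+,x^+-y\rangle=\|x-y\|^2-\|x^+-y\|^2-d^2$. The third holds because $h-\langle G,\cdot\rangle$ is $(L+\|G\|)$-Lipschitz continuous, and $sd-\frac12d^2\leq\frac12s^2$ for all $s$.

Now take $\E_t$, apply \eqref{eq:model}, and subtract the identity $(\alpha+\frac{1}{\rb})(M(x)-\psi(y))=\frac12(1+\alpha\rb)\|x-y\|^2$. This leaves
\[
\big(\alpha+\tfrac{1}{\rb}\big)\big(\E_t[M(x^+)]-M(x)\big)\leq-\tfrac12\alpha(\rb-\rho)\|x-y\|^2+\tfrac12\alpha^2S^2+\alpha\eta,
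\]
which is the claim, by \eqref{eq:moreau}.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumption \ref{as:all} hold, let $\rb>\rho$, and let $\alpha_0,\ldots,\alpha_T$ be any positive step-sizes, with maximum $\bar\alpha$. Then
\[
\E\big\|\nabla\psi^{1/\rb}(x_{t^*})\big\|^2\leq2(1+\bar\alpha\rb)\,\frac{\rb}{\rb-\rho}\Bigg(\frac{\psi^{1/\rb}(x_0)-\inf\psi+\frac12\rb S^2\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}+\rb\eta\Bigg).
\]
In particular, if $\Delta>0$ satisfies $\Delta\geq\phi^{1/(2\rho)}(x_0)-\inf\phi$, then the step-sizes \eqref{eq:alpha} give
\[
\E\big\|\nabla\phi^{1/(2\rho)}(x_{t^*})\big\|^2\leq24B+32\rho\mu L\sqrt{n}.
\]
\end{theorem}
\begin{proof}
Sum the inequality of Lemma \ref{lem:absorb} as in the proof of Theorem \ref{thm:main}, using
\[
\frac{\alpha_t}{1+\bar\alpha\rb}\leq\frac{\alpha_t}{1+\alpha_t\rb}\leq\alpha_t.
\]
For the last assertion, take $\psi=\phi$ and $\rb=2\rho$. Then $\bar\alpha\rb\leq1$, and the first bound is at most $8(3B+2\rho\eta)$.
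\end{proof}

\begin{remark}
For $\psi=\phi_\mu$ and $\bar\alpha\leq1/\rb$, Theorem \ref{thm:general} recovers \eqref{eq:output} up to a factor of at most four. For $\psi=\phi$, it shows that $\mathcal{O}(n^2\epsilon^{-4})$ iterations, with $\mu$ of order $\epsilon^2/\sqrt{n}$, give an $\epsilon$-stationary point (in mean square) of the envelope of \eqref{P}.

In the proof of Lemma \ref{lem:absorb}, the last two inequalities of the chain form the usual three-point estimate (cf.\ \cite[Section 4]{DD} and \cite{ZH}). The ratio of the two weights is the one in the potential of \cite{FH}. Our addition is to use $M(x^+)\leq\psi(x^+)$ within the same step, so that no objective value is carried to the next iteration. This is why neither monotone step-sizes nor the values $r(x_0)$ and $\psi(x_0)$ are needed.
\end{remark}

\section{Conclusions}\label{sec:concl}
The convergence theorem of \cite{PK} follows, with smaller constants, from two first-order conditions and the expansion of a square. At the cost of an absolute factor, the condition at the proximal point can be replaced by the inequality between a function and its Moreau envelope. The analysis then requires no upper bound on the step-sizes or on $\rb$, and it covers the original problem as well as its smoothed surrogate.

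\end{document}
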